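# STRONG CONVERGENCE SETS OF A HYBRID ALGORITHM WITH SUMMABLE VISCOSITY FOR SPLIT MIXED EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid algorithm of Husain and Singh when a common solution exists, the viscosity coefficients are summable, and the resolvent, step size and relaxation parameters are constant. In separable Hilbert spaces, we determine which sets can be the set of parameters giving strong convergence from every start. They are exactly the $G_\delta$ sets that depend only on the ratios of the weights of the subproblems not required to be of convex minimization type. For the split problem alone, the step size is irrelevant if one of its two subproblems is of this type. Otherwise the step sizes giving strong convergence can form any $G_\delta$ subset of their range, for instance the irrational numbers.

**Keywords.** Split mixed equilibrium problem; Nonexpansive mapping; Strong convergence; Relaxation parameter; Almost-orbit.

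**2010 Mathematics Subject Classification.** 47H05, 47H09, 47J25.

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is bounded and linear. Given bifunctions $F,G$ and mappings $f,g$, the split mixed equilibrium problem (SMEP) asks for $x^*\in C$ with $Ax^*\in Q$ such that

$$F(x^*,x)+\langle fx^*,x-x^*\rangle\ge0,\quad G(Ax^*,y)+\langle gAx^*,y-Ax^*\rangle\ge0,\quad\forall\,x\in C,\ y\in Q.\tag{1.1}$$

It is a case of the split inclusion problem of Moudafi [17]. We write $\Omega$ for its solution set. For nonexpansive mappings $S_1,\dots,S_M$, $M\ge0$, we put $\Sigma=\Omega\cap\bigcap_jFix(S_j)$.

In 2019, Husain and Singh [15] combined the SMEP with a hierarchical fixed point problem. With constant parameters, their algorithm is built from

$$T_1=S_r^F(I-rf),\quad T_2=I+\gamma A^*\big(S_r^G(I-rg)-I\big)A,\quad T_{j+2}=(1-\varpi^j)I+\varpi^jS_j,$$

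where $S_r^F,S_r^G$ are resolvents. It reads

$$x_{m+1}=\alpha_m\rho U(x_m)+\beta_mx_m+[(1-\beta_m)I-\alpha_m\mu V]W_mx_m,\tag{1.2}$$

with $W_m=T_{M+2}\cdots T_2T_1$. Their theorem assumes $\sum\alpha_m=\infty$. Their numerical example, however, has constant $r,\gamma,\varpi^j$ and the summable sequence $\alpha_m=1/(3m^2)$, and their Corollary 3.1 applies $T_1$ and $T_2$ in the opposite order. This suggests a question.

*When $\sum\alpha_m<\infty$, can a change of the order or of the parameters create or destroy strong convergence? If so, what can the set of successful parameters be?*

That strong convergence can fail without a viscosity term was shown by Genel and Lindenstrauss [12], Baillon [2] and Güler [13]; see also the recent examples of Bauschke and Tung [5]. In 2004, Hundal proved the following.

**Theorem 1.1.** [14] *There are intersecting closed convex sets $C,Q\subseteq\ell^2$ and $x\in\ell^2$ such that $\{(P_QP_C)^mx\}$ does not converge strongly.*

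Bauschke, Matoušková and Reich [4] carried this example over to averaged projections and proximal iterations.

The closest general results come from the theory of almost-orbits of Passty [18] and Miyadera and Kobayasi [16]; see Alvarez and Peypouquet [1]. Contreras and Peypouquet [10] showed that all forward-backward sequences with step sizes in $\ell^2\setminus\ell^1$ converge strongly exactly when all trajectories of the associated evolution equation do. Güler [13] did not need square summability for proximal steps on one convex function. These results concern one fixed evolution equation, whereas changing $\gamma$ or one $\varpi^j$ in (1.2) changes that equation.

In this paper, we answer the question for separable spaces with $\Sigma\ne\emptyset$, where strong convergence is required from every start. Give the factors $T_i$ the weights $r,\gamma r,\varpi^1,\dots,\varpi^M$. Theorem 3.1 shows that the successful parameters form a $G_\delta$ set, and that only the ratios of the weights of the non-potential factors matter. Theorem 3.2 shows that there is no other restriction. In particular, the step size $\gamma$ can decide between strong convergence and its failure, for a problem with a unique solution. We know of no earlier example of this.

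Several tools are borrowed. Lemma 2.2 combines the almost-orbit argument, the classical estimate for Yosida approximations [7], and the convexity behind enlargements [8] and the Fitzpatrick function [11]. Lemma 2.3 is a variant of the realization of rational functions by matrix pencils [6]. Chains of planar motions on separated time scales go back to Baillon [2].

## 2. Preliminaries

A mapping $B$ is *$\frac12$-inverse strongly monotone* if $\langle Bx-By,x-y\rangle\ge\frac12\|Bx-By\|^2$ for all $x,y$. This holds exactly when $I-B$ is nonexpansive. In that case the set
$$\mathcal A_B=\{(x-\tfrac12Bx,\ Bx)\}$$
is closed and monotone. A set of pairs is *3-cyclically monotone* if $\sum_{s=1}^3\langle b_s,y_{s+1}-y_s\rangle\le0$ for any three of its elements $(y_s,b_s)$, where $y_4=y_1$.

**Assumption 2.1.** The bifunction $F:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

(i) $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$;

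(ii) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(iii) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [9] *Under Assumption 2.1, for $r>0$ and $x\in H_1$ there is a unique $z=S_r^Fx\in C$ with $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $S^F_r$ is firmly nonexpansive.*

Thus $z=S_r^Fx$ exactly when $(z,(x-z)/r)$ belongs to the monotone set
$$\mathcal A_F=\{(z,b): z\in C,\ F(z,y)\ge\langle b,y-z\rangle\ \ \forall\,y\in C\}.$$
It follows that $\mathcal A_F$ is closed and that $\|S_r^Fx-S_s^Fx\|\le|1-s/r|\,\|x-S_r^Fx\|$.

**Assumption 2.2.** The bifunctions $F$ and $G$ satisfy Assumption 2.1 on $C$ and $Q$. The mappings $f:H_1\to H_1$ and $g:H_2\to H_2$ are $\frac12$-inverse strongly monotone, $\|A\|\le1$, each $S_j:H_1\to H_1$ is nonexpansive, and $\Sigma\neq\emptyset$.

The constants $\frac12$ and $1$ are normalizations, obtained by rescaling $F,G,f,g$ and the inner product of $H_2$. They turn the parameter ranges of [15] into
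$$q=(r,\gamma,\varpi^1,\dots,\varpi^M)\in P=(0,1)^{M+2}.$$
We define $f,g,S_j$ on the whole spaces because the points at which they are evaluated may leave $C$ and $Q$. The set $\Sigma$ is closed, and each $T_i$ is nonexpansive and fixes its points.

**Definition 2.1.** The factor $T_1$ is *potential* if $F(x,y)=\phi(y)-\phi(x)$ for a convex function $\phi$ and $f$ is the gradient of a convex function. The factor $T_2$ is potential if the same holds for $G$ and $g$. The factor $T_{j+2}$ is potential if $I-S_j$ is the gradient of a convex function.

Next, let $H$ be a real Hilbert space. For $l$ in a finite set, let $D_l$ be a linear map of norm at most one from $H$ into a Hilbert space $\mathcal K_l$, and let $\mathcal A_l\subseteq\mathcal K_l\times\mathcal K_l$ be a monotone set containing $(0,0)$. For positive weights $w=(w_l)$, put $\langle a,b\rangle_w=\sum_lw_l\langle a_l,b_l\rangle$, with norm $\|\cdot\|_w$.

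**Definition 2.2.** A *$w$-curve* $(\xi,a,\delta)$ consists of a locally absolutely continuous $\xi$ with values in $H$ and locally square integrable $a=(a_l)$, $\delta=(\delta_l)$ such that, almost everywhere,
$$\dot\xi=-\sum_lw_lD_l^*a_l,\qquad(D_l\xi-\delta_l,\ a_l)\in\mathcal A_l .$$

A *$w$-system* consists of mappings $\Theta_m:H\to H$, times $t_m\uparrow\infty$ with bounded gaps, and a constant $c>0$ with the following property. For all $m$ and $x$, some $w$-curve on $[t_m,t_{m+1}]$ leads from $x$ to $\Theta_mx$ and satisfies
$$\int_{t_m}^{t_{m+1}}\langle a,\delta\rangle_w\ \ge\ c\int_{t_m}^{t_{m+1}}\big(\|a\|_w^2+\|\delta\|_w^2\big).\tag{2.1}$$
An *orbit* is a sequence $x_{m+1}=\Theta_mx_m$, $m\ge m_0$, with any $m_0$ and $x_{m_0}$. Joining the above curves gives its *interpolation*.

For an interpolation, put $y_l=D_l\xi-\delta_l$. Then $\langle a_l,y_l\rangle\ge0$ and
$$\tfrac12\tfrac{d}{dt}\|\xi\|^2=-\langle a,y\rangle_w-\langle a,\delta\rangle_w.$$
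So (2.1) gives
$$\int^\infty\big(\varepsilon+\|a\|_w^2+\|\delta\|_w^2\big)<\infty,\qquad\text{where }\varepsilon=\sum_l\langle a_l,y_l\rangle.\tag{2.2}$$

**Lemma 2.2.** *Let a $w$-system and a $w'$-system be given. Suppose that, for some $\sigma>0$, we have $w_l'=\sigma w_l$ whenever $\mathcal A_l$ is not 3-cyclically monotone. If all orbits of the $w'$-system converge strongly, then so do all orbits of the $w$-system and their interpolations.*

*Proof.* Let $(\xi,a,\delta)$ interpolate an orbit of the $w$-system. Choose $\lambda\in(0,1]$ such that $s_l:=\lambda\sigma w_l/w_l'\le1$ for all $l$. We claim that
$$\langle b-s_la_l,\ z-\lambda y_l\rangle\ge-\varepsilon,\quad\forall\,(z,b)\in\mathcal A_l.\tag{2.3}$$

Consider the affine function $\Psi(s,t)=s\langle a_l,z\rangle+t\langle b,y_l\rangle-\langle b,z\rangle$. Monotonicity gives $\Psi(0,0)\le0$ and $\Psi(1,1)\le\langle a_l,y_l\rangle$. If $\mathcal A_l$ is 3-cyclically monotone, the two cycles through $(0,0),(y_l,a_l),(z,b)$ show that $\Psi(1,0)$ and $\Psi(0,1)$ are also at most $\langle a_l,y_l\rangle$. Otherwise $s_l=\lambda$. In both cases $\Psi(s_l,\lambda)\le\langle a_l,y_l\rangle$. The left side of (2.3) equals $s_l\lambda\langle a_l,y_l\rangle-\Psi(s_l,\lambda)$, which proves the claim.

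Put
$$\tilde\xi(t)=\lambda\xi(\sigma t),\quad\tilde a_l(t)=s_la_l(\sigma t),\quad\tilde\delta(t)=\lambda\delta(\sigma t),\quad\tilde\varepsilon(t)=\varepsilon(\sigma t).$$
Then $\tilde\xi$ has derivative $-\sum_lw_l'D_l^*\tilde a_l$. Let $t'_m$ and $c'$ belong to the $w'$-system. For large $k$, let $(v,b,\delta')$ interpolate its orbit starting from $\tilde\xi(t_k')$ at index $k$. By (2.3), with all inner products weighted by $w'$,
$$\begin{aligned}\tfrac12\tfrac d{dt}\|v-\tilde\xi\|^2&\le\tilde\varepsilon\sum_lw_l'-\langle b-\tilde a,\delta'-\tilde\delta\rangle\\&\le\tilde\varepsilon\sum_lw_l'-\langle b,\delta'\rangle+c'\big(\|b\|^2+\|\delta'\|^2\big)+\Big(\frac1{4c'}+\frac12\Big)\big(\|\tilde a\|^2+\|\tilde\delta\|^2\big).\end{aligned}$$
Integrate over $[t_k',t_m']$. The terms in $b$ and $\delta'$ have a nonpositive total by (2.1). Hence, by (2.2),
$$\sup_{m\ge k}\|v(t_m')-\tilde\xi(t_m')\|\to0\quad\text{as }k\to\infty.$$
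For each $k$ the sequence $\{v(t'_m)\}$ converges, so $\{\tilde\xi(t_m')\}$ is Cauchy. The derivative of $\tilde\xi$ is square integrable and the gaps are bounded, so $\tilde\xi(t)$ converges. Hence so does $\xi(t)$. □

For a finite nonempty set $\mathcal N$, let $\Delta=\{w\in\mathbb R^{\mathcal N}:w_i\ge0,\ \sum_iw_i=1\}$.

**Lemma 2.3.** *Let $p$ be a real polynomial on $\mathbb R^{\mathcal N}$ and let $0<\eta<1$. There are a Euclidean space $\mathcal H$, a unit vector $e\in\mathcal H$ and linear maps $\Lambda_i$ on $\mathcal H$, $i\in\mathcal N$, such that $\langle\Lambda_iz,z\rangle\ge\frac\eta2\|z\|^2$ for all $z$, and for every $w\in\Delta$ there is $v\perp e$ with*
$$\|v\|\le\eta,\qquad\Big\|\sum_iw_i\Lambda_i(e+v)-p(w)^2e\Big\|\le\eta.$$

*Proof.* List the monomials of degree at most $\max\{1,\deg p\}$, by nondecreasing degree, as $z_0(w)=1,z_1(w),\dots,z_n(w)$. For $s\ge1$, choose $i(s)$ and $s'<s$ with $z_s(w)=w_{i(s)}z_{s'}(w)$. Write $p(w)=\langle\mathbf c,z(w)\rangle$.

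Define $\Xi_i:\mathbb R^{n+1}\to\mathbb R^n$ by $(\Xi_iz)_s=z_s-z_{s'}$ if $i=i(s)$, and $(\Xi_iz)_s=z_s$ otherwise. On $\mathcal H=\mathbb R^{n+1}\times\mathbb R^n$, put
$$\Lambda_i^0(z,\lambda)=\big(\langle\mathbf c,z\rangle\mathbf c+\Xi_i^T\lambda,\ -\Xi_iz\big).$$
The quadratic form of $\Lambda_i^0$ is $\langle\mathbf c,z\rangle^2\ge0$. Let $e$ be the basis vector of the coordinate $z_0$.

For $w\in\Delta$, the matrix $\Xi(w)=\sum_iw_i\Xi_i$ annihilates $z(w)$, and its last $n$ columns form a unit triangular matrix. So there is a continuous $\lambda(w)$ for which $p(w)\mathbf c+\Xi(w)^T\lambda(w)$ vanishes in the coordinates $1,\dots,n$. Write $(z(w),\lambda(w))=e+v^0(w)$. Then $\sum_iw_i\Lambda^0_i(e+v^0(w))$ is a multiple of $e$. Taking the inner product with $e+v^0(w)$ shows that it equals $p(w)^2e$.

Choose $R\ge1$ bounding $\|v^0\|$ on $\Delta$. Let $D$ fix $e$ and multiply $e^\perp$ by $R/\eta$. Then $\Lambda_i=D\Lambda_i^0D+\frac\eta2I$ and $v=\eta v^0(w)/R$ have the required properties. □

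## 3. Main Results

In (1.2), let $U,V:H_1\to H_1$ be Lipschitz continuous, let $\rho,\mu\ge0$, and let
$$\alpha_m\ge0,\quad\sum\alpha_m<\infty,\qquad0\le\beta_m<1,\quad\sum(1-\beta_m)=\infty.\tag{3.1}$$
Let $W_m$ be the product of $T_1,\dots,T_{M+2}$ in any order, which may depend on $m$.

The *strong convergence set* $E$ consists of those $q\in P$ for which (1.2) converges strongly for every starting index $m_0$ and every $x_{m_0}\in H_1$. Put
$$(w_1(q),\dots,w_{M+2}(q))=(r,\gamma r,\varpi^1,\dots,\varpi^M).$$
For $\mathcal N\subseteq\{1,\dots,M+2\}$, call a subset of $P$ *$\mathcal N$-saturated* if, together with $q$, it contains every $q'\in P$ such that $w_i(q')=\sigma w_i(q)$ for some $\sigma>0$ and all $i\in\mathcal N$.

**Theorem 3.1.** *Let Assumption 2.2 and (3.1) hold, and let $T_i$ be potential for every $i\notin\mathcal N$. Then:*

(i) *$E$ does not depend on the orders of the factors, nor on $\alpha_m,\beta_m,\rho,\mu,U,V$;*

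(ii) *$E$ is $\mathcal N$-saturated;*

(iii) *for $q\in E$, all limits of (1.2) lie in $\Sigma$;*

(iv) *if $H_1$ is separable, then $E$ is a $G_\delta$ set.*

*Proof.* We proceed in four steps.

**Step 1.** We reduce to $\alpha_m=0$.

Write (1.2) as $x_{m+1}=\Theta_mx_m+\vartheta_m$, where
$$\Theta_m=\beta_mI+(1-\beta_m)W_m,\qquad\vartheta_m=\alpha_m(\rho Ux_m-\mu VW_mx_m).$$
Translating $H_1$ by a point $\bar p\in\Sigma$ and $H_2$ by $A\bar p$, we may assume $0\in\Sigma$. Then $\|\vartheta_m\|\le c_0\alpha_m(1+\|x_m\|)$ for a constant $c_0$, and so
$$1+\|x_{m+1}\|\le(1+c_0\alpha_m)(1+\|x_m\|).$$

Start a perturbed and an unperturbed orbit from the same point $x$ at index $k$. Since $\Theta_m$ is nonexpansive, they stay within $c_1(1+\|x\|)\sum_{m\ge k}\alpha_m$ of each other, with $c_1$ independent of $k$ and $x$. All orbits are bounded. Thus a late tail of an orbit of either kind is uniformly close to an orbit of the other kind. If all orbits of one kind converge, those of the other kind are therefore Cauchy. As $\Sigma$ is closed, (iii) also reduces to $\alpha_m=0$.

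**Step 2.** We show that the mappings $\Theta_m$ form a $w$-system.

Replacing $F(x,y)$ by $F(x,y)+\langle f0,y-x\rangle$ and $f$ by $f-f0$ changes neither $T_1$ nor $\Omega$, and preserves potentiality. We may thus assume $f0=0$, and likewise $g0=0$. Take the following monotone sets, all of which contain $(0,0)$:

- $\mathcal A_F$ and $\mathcal A_f$, with $D_l=I$ and weight $r$;
- $\mathcal A_G$ and $\mathcal A_g$, with $D_l=A$ and weight $\gamma r$;
- $\mathcal A_{I-S_j}$, with $D_l=I$ and weight $\varpi^j$.

Call a mapping $T$ *admissible* for a subfamily if there are $c,\kappa>0$ such that for each $x$ there are $(y_l,b_l)\in\mathcal A_l$ with
$$x-Tx=\sum_lw_lD_l^*b_l,\qquad\|D_lx-y_l\|\le\kappa\|b\|_w,\tag{3.2}$$
$$\|x-Tx\|^2+c\|b\|_w^2\le2\sum_lw_l\langle b_l,D_lx-y_l\rangle.\tag{3.3}$$
Here $l$ runs over the subfamily. We use four facts.

(a) The resolvent $S_r^F$ is admissible with weight $r$. Take $y=S_r^Fx$, $b=(x-y)/r$ and $c=r$.

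(b) If $B$ is $\frac12$-inverse strongly monotone and $0<t<1$, then $I-tB$ is admissible with weight $t$. Take $y=x-\frac12Bx$, $b=Bx$ and $c=1-t$.

(c) If $T$ and $T'$ are admissible for disjoint subfamilies, then $T'T$ is admissible for their union. Indeed, put $x'=Tx$ and $x''=T'x'$. Then (3.2) follows from $\|x-x'\|\le(\sum_lw_l)^{1/2}\|b\|_w$. For (3.3), add the two inequalities. Replacing $x'$ by $x$ on the right of the second one adds $2\langle x'-x'',x-x'\rangle$, which is the cross term in $\|x-x''\|^2$.

(d) By (a)–(c), $Y=S_r^G(I-rg)$ is admissible on $H_2$ for $\mathcal A_G,\mathcal A_g$ with weights $r$ and $D_l=I$. Multiply its inequality (3.3) at $Ax$ by $\gamma$, and use $\|x-T_2x\|^2\le\gamma\|Ax-YAx\|^2$. This shows that $T_2$ is admissible with weights $\gamma r$ and $D_l=A$.

Hence all $W_m$ are admissible for the whole family. There are finitely many orders, so the constants can be taken independent of $m$.

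Put $t_{m+1}=t_m+1-\beta_m$. On $[t_m,t_{m+1}]$, let
$$\xi(t)=x-(t-t_m)(x-W_mx),\qquad a=b,\qquad\delta_l=D_l\xi-y_l.$$
This $w$-curve ends at $\Theta_mx$. With $s=1-\beta_m\le1$, (3.3) gives
$$\int_{t_m}^{t_{m+1}}\langle b,\delta\rangle_w=s\sum_lw_l\langle b_l,D_lx-y_l\rangle-\frac{s^2}2\|x-W_mx\|^2\ge\frac{cs}2\|b\|_w^2.$$
By (3.2), $\|\delta\|_w$ is at most a fixed multiple of $\|b\|_w$. Thus (2.1) holds.

**Step 3.** We prove (i) and (ii).

By Step 2 and Lemma 2.2, it suffices to show that the sets belonging to a potential factor are 3-cyclically monotone. For $\mathcal A_F$, add the inequalities $\phi(y_{s+1})-\phi(y_s)\ge\langle b_s,y_{s+1}-y_s\rangle$. The same argument applies to $\mathcal A_G$.

If $B=\nabla\psi$ is $\frac12$-inverse strongly monotone, then by [3, Theorem 18.15],
$$\psi(x')\ge\psi(x)+\langle Bx,x'-x\rangle+\tfrac14\|Bx-Bx'\|^2.$$
For a cycle $b_s=Bx_s$, $y_s=x_s-\frac12b_s$, this yields
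$$\sum_s\langle b_s,y_{s+1}-y_s\rangle=\sum_s\langle b_s,x_{s+1}-x_s\rangle+\tfrac14\sum_s\|b_{s+1}-b_s\|^2\le0.$$

**Step 4.** We prove (iii) and (iv).

Let an unperturbed orbit converge to $x^*$. By (2.2), the vectors $b$ of Step 2 tend to $0$ along a subsequence. By (3.2) and closedness, $(D_lx^*,0)\in\mathcal A_l$ for all $l$. Hence $x^*\in\Sigma$.

For (iv), take $\alpha_m=\beta_m=0$ and one fixed order, and write $W_q$ for the product. Since $W_q$ is nonexpansive and fixes $\Sigma$, the sequence $\{W_q^mx\}$ converges to a point of $\Sigma$ exactly when
$$\inf_m\operatorname{dist}(W_q^mx,\Sigma)=0.$$
This infimum is 1-Lipschitz in $x$, so it suffices to test $x$ in a countable dense set. It is upper semicontinuous in $q$, because $q\mapsto W_q^mx$ is continuous. Its zero set in $P$ is therefore $G_\delta$, and so is $E$. □

We now show that (ii) and (iv) are the only restrictions on $E$.

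**Theorem 3.2.** *Let $\emptyset\ne\mathcal N\subseteq\{1,\dots,M+2\}$, and let $E_0\subseteq P$ be an $\mathcal N$-saturated $G_\delta$ set. Then there are data satisfying Assumption 2.2 whose strong convergence set under (3.1) is $E_0$. They can be chosen with $H_1=H_2=\ell^2$, $A=I$, $f=g=0$, continuous $F$ and $G$, $\Sigma=\{0\}$, and with $T_i=I$ potential for $i\notin\mathcal N$.*

*Proof.* We build a chain of stages. Stage $k$ turns a unit vector $e_k$ towards $e_{k+1}$, with a friction that depends on the weights. There are five steps.

**Step 1.** We choose the friction coefficients.

Let $\omega(q)\in\Delta$ be the vector $(w_i(q))_{i\in\mathcal N}$ divided by the sum of its entries. The set $Z=\omega(P\setminus E_0)$ is $\sigma$-compact. By saturation, $q\in E_0$ exactly when $\omega(q)\notin Z$. We find polynomials $p_k$ such that
$$\sum_kp_k(w)^2<\infty\ \ (w\in Z),\qquad\limsup_kp_k(w)^2=\infty\ \ (w\in\Delta\setminus Z).\tag{3.4}$$

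If $Z=\emptyset$, take $p_k=k$. Otherwise write $Z=\bigcup_{s\ge1}K_s$ with increasing nonempty compact sets $K_s$. Take a continuous $\chi$ that equals $1$ on $[1,2]$ and vanishes outside $(\frac12,4)$. Enumerate the functions
$$w\mapsto s\,\chi\big(2^t\operatorname{dist}(w,K_s)\big),\qquad s=1,2,\dots,\quad t=0,1,\dots,$$
as $\psi_1,\psi_2,\dots$.

At a point of $K_{s_0}$, only pairs with $s<s_0$ can give a nonzero value, and each such $s$ does so for at most three $t$. At a point of $\Delta\setminus Z$, every $s$ has a $t$ giving the value $s$. Polynomials with $|p_k-\psi_k|\le2^{-k}$ on $\Delta$ therefore satisfy (3.4).

**Step 2.** We define the data.

Apply Lemma 2.3 to $p_k$ and $\eta_k=2^{-k}$, obtaining $\mathcal H_k,e_k,\Lambda_i^k$. Let $H=\bigoplus_{k\ge1}\mathcal H_k\cong\ell^2$, with orthogonal projections $\Pi_k$ onto $\mathcal H_k$. Put
$$L_i^kx=\Lambda_i^k\Pi_kx+\langle x,e_{k+1}\rangle e_k-\langle x,e_k\rangle e_{k+1},\qquad c_k=1+\max_i\|L_i^k\|.$$
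For positive numbers $\epsilon_k$, write $\nu_k=\min_{s\le k}\epsilon_s\eta_s/2$ and $\zeta_k=\sum_{s>k}\epsilon_sc_s$. We require
$$\epsilon_kc_k^2\le\eta_k^2,\qquad\zeta_k\le\eta_k^4\nu_k.\tag{3.5}$$
This can be arranged recursively. For the second condition, demand $\epsilon_sc_s\le2^{k-s}\eta_k^4\nu_k$ for all $k<s$. Note that $\nu_k\le1$ and $\zeta_k\le\eta_k\epsilon_k$.

The operators $L_i=\sum_k\epsilon_kL_i^k$ are bounded, and
$$\langle L_ix,x\rangle\ge\tfrac12\sum_k\epsilon_k\eta_k\|\Pi_kx\|^2.\tag{3.6}$$
On the cone $\mathcal C=\{x:\langle x,e_k\rangle\ge0\ \ \forall k\}$, define $F_i(x,y)=\langle L_ix,y-x\rangle$. These bifunctions are continuous and satisfy Assumption 2.1. The set $\mathcal A_{F_i}$ is the graph of $L_i+N_{\mathcal C}$. Here the normal cone $N_{\mathcal C}(x)$ consists of the vectors $-\sum_kn_ke_k\in H$ with $n_k\ge0$ and $n_k\langle x,e_k\rangle=0$.

Take $A=I$ and $f=g=0$, and define the remaining data as follows:

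- $(C,F)=(\mathcal C,F_1)$ if $1\in\mathcal N$, and $(C,F)=(H,0)$ otherwise;
- $(Q,G)=(\mathcal C,F_2)$ if $2\in\mathcal N$, and $(Q,G)=(H,0)$ otherwise;
- $S_j=2S_{1/2}^{F_{j+2}}-I$ if $j+2\in\mathcal N$, and $S_j=I$ otherwise.

If $j+2\in\mathcal N$, then $\mathcal A_{I-S_j}=\mathcal A_{F_{j+2}}$. So the family in Step 2 of Theorem 3.1 consists of the sets $\mathcal A_{F_i}$, $i\in\mathcal N$, and copies of $H\times\{0\}$. By (3.6), $\Sigma=\{0\}$.

Fix $q$ and put $w=\omega(q)$ and $J_i=S_1^{F_i}$. Let $R(t)$ be the flow of
$$\dot u=-\sum_{i\in\mathcal N}w_ib_i,\qquad b_i=u-J_iu.$$
The right side is Lipschitz, and its negative is monotone. Thus $R(t)$ is nonexpansive. It is also positively homogeneous and fixes $0$.

The mappings $\Theta_m=R(1)$ form a system whose weights are proportional to those of the algorithm. Indeed, take $a_i=\delta_i=b_i$, and $a_l=\delta_l=0$ for the trivial sets; then (2.1) holds with $c=\frac12$. By Lemma 2.2 and Theorem 3.1(i), $q\in E$ exactly when every trajectory $R(t)x$ converges strongly.

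**Step 3.** Put $d_k=p_k(w)^2$. We show that there are $\tau_k>0$ and $h_k>0$ with
$$\|R(\tau_k/\epsilon_k)e_k-h_ke_{k+1}\|\le16\eta_k,\qquad1-2d_k\le h_k\le1,\qquad d_kh_k\le1.\tag{3.7}$$

Solve the planar system
$$\mathsf x'=-\mathsf y-d_k\mathsf x,\qquad\mathsf y'=\mathsf x,\qquad(\mathsf x,\mathsf y)(0)=(1,0).$$
In the first quadrant, the polar angle has derivative at least $1$. So $\mathsf x$ decreases to $0$ at a time $\tau_k<2$, and $\mathsf y\ge0$ until then. Put $h_k=\mathsf y(\tau_k)$. From $(\mathsf x^2+\mathsf y^2)'=-2d_k\mathsf x^2$ we get $\exp(-2d_k)\le h_k\le1$. From $(\mathsf x+d_k\mathsf y)'=-\mathsf y\le0$ we get $d_kh_k\le1$.

Let $v\in\mathcal H_k$ be given by Lemma 2.3 for $w$. For $0\le t\le\tau_k/\epsilon_k$, put
$$\xi(t)=\mathsf x(\epsilon_kt)(e_k+v)+\mathsf y(\epsilon_kt)e_{k+1},\qquad a_i=\sum_{s\ge k}\epsilon_sL_i^s\xi.$$
Then $\xi\in\mathcal C$, $\|\xi\|\le2$ and $\|a_i\|\le4\epsilon_kc_k$. Moreover,
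$$a_i-L_i\xi=-\epsilon_{k-1}\mathsf x\,e_{k-1}\in N_{\mathcal C}(\xi),$$
where this vector is $0$ if $k=1$. Hence $(\xi,a_i)\in\mathcal A_{F_i}$.

A direct computation gives
$$\vartheta:=\dot\xi+\sum_iw_ia_i=\epsilon_k\Big[\mathsf x'v+\mathsf x\Big(\sum_iw_i\Lambda_i^k(e_k+v)-d_ke_k\Big)\Big]+\sum_iw_i\sum_{s>k}\epsilon_sL_i^s\xi.$$
Since $\int_0^{\tau_k}|\mathsf x'|=1$, we obtain
$$\int_0^{\tau_k/\epsilon_k}\|\vartheta\|\le\eta_k+2\eta_k+4\zeta_k/\epsilon_k\le7\eta_k.$$

Let $u(t)=R(t)e_k$. Since $(u-b_i,b_i)\in\mathcal A_{F_i}$, monotonicity gives
$$\langle b_i-a_i,u-\xi\rangle\ge\langle b_i-a_i,b_i\rangle\ge-\tfrac14\|a_i\|^2.$$
Consequently,
$$\tfrac d{dt}\|u-\xi\|^2\le8\epsilon_k^2c_k^2+2\|\vartheta\|\,\|u-\xi\|.$$
Let $\varrho$ be the maximum of $\|u-\xi\|$ on the interval. Using $\|u(0)-\xi(0)\|\le\eta_k$ and (3.5), we get $\varrho^2\le17\eta_k^2+14\eta_k\varrho$. Thus $\varrho\le16\eta_k$, which proves (3.7).

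**Step 4.** We show that some trajectory does not converge strongly if $w\in Z$.

By (3.4), choose $k_0$ with $\sum_{k\ge k_0}(2d_k+16\eta_k)\le\frac12$. By (3.7) and nonexpansiveness,
$$\Big\|R\Big(\sum_{s=k_0}^k\tau_s/\epsilon_s\Big)e_{k_0}-e_{k+1}\Big\|\le\frac12,\quad\forall\,k\ge k_0.$$
So the trajectory of $e_{k_0}$ contains infinitely many points at mutual distances at least $\sqrt2-1$. It is not relatively compact, and therefore does not converge strongly.

**Step 5.** We show that every trajectory converges strongly to $0$ if $w\notin Z$.

The function $\ell(x)=\lim_{t\to\infty}\|R(t)x\|$ is 1-Lipschitz, positively homogeneous and constant along trajectories. It suffices to prove $\ell(x)=0$ when $\|x\|\le1$ and $x$ has finitely many nonzero components.

Let $k$ be so large that $x\in\mathcal H_1\oplus\dots\oplus\mathcal H_k$. Let $\Pi^-$ be the projection onto this sum. Let $\Pi^+$ be the projection onto the orthogonal complement of this sum and $e_{k+1}$.

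Put $u(t)=R(t)x$ and $y_i=J_iu$. Then $y_i\in\mathcal C$ and $\|y_i\|\le1$. The vector $b_i-L_iy_i$ lies in $N_{\mathcal C}(y_i)$, so it is orthogonal to both $y_i$ and $\Pi^+y_i$. By (3.6),
$$-\tfrac12\tfrac d{dt}\|u\|^2=\sum_iw_i\big(\|b_i\|^2+\langle L_iy_i,y_i\rangle\big)\ge\nu_k\sum_iw_i\big(\|b_i\|^2+\|\Pi^-y_i\|^2\big).$$
Hence there are a time $t^*\le1/(\nu_k\eta_k^2)$ and an index $i^*$ at which
$$\|b_{i^*}\|\le\eta_k,\qquad\|\Pi^-y_{i^*}\|\le\eta_k.$$

On the other hand, $\Pi^+L_i^s=0$ for $s\le k$. Therefore
$$\tfrac12\tfrac d{dt}\|\Pi^+u\|^2=-\sum_iw_i\big(\|\Pi^+b_i\|^2+\langle L_iy_i,\Pi^+y_i\rangle\big)\le\zeta_k.$$
Since $\Pi^+x=0$, (3.5) gives $\|\Pi^+u(t^*)\|^2\le2\eta_k^2$.

At time $t^*$, put $\lambda=\langle y_{i^*},e_{k+1}\rangle\in[0,1]$. Then
$$\|u(t^*)-\lambda e_{k+1}\|=\|\Pi^-y_{i^*}+(I-\Pi^+)b_{i^*}+\Pi^+u(t^*)\|\le4\eta_k.$$
Together with (3.7), this yields
$$\ell(x)\le\ell(e_{k+1})+4\eta_k\le h_{k+1}+16\eta_{k+1}+4\eta_k.$$
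By (3.4) and (3.7), the right side tends to $0$ along a subsequence. Thus $\ell(x)=0$.

Steps 2, 4 and 5 show that $E=E_0$. □

**Remark 3.1.** For $\mathcal N=\emptyset$, the only saturated sets are $P$ and $\emptyset$, and both occur. Trivial data give $P$. For $\emptyset$, take the sets of Theorem 1.1 with $A=I$, $F=G=0$, $f=g=0$ and $S_j=I$. Step 2 of Theorem 3.1 remains valid for $\gamma=1$, so the iteration of $P_QP_C$ is a system for this family. Lemma 2.2 then gives $E=\emptyset$.

We record three consequences, all under Assumption 2.2 and (3.1). The first concerns the SMEP alone.

**Corollary 3.1.** *Let $M=0$ and let $H_1$ be separable. Then $E=(0,1)\times E_1$ for a $G_\delta$ set $E_1\subseteq(0,1)$, and every such $E_1$ occurs in $\ell^2$. In particular, $E_1$ can be the set of irrational numbers in $(0,1)$, but it cannot be the set of rational numbers in $(0,1)$.*

*Proof.* Take $\mathcal N=\{1,2\}$ in Theorems 3.1 and 3.2. The ratio of the two weights is $\gamma$. By Baire's theorem, the rationals do not form a $G_\delta$ set. □

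Next, we consider common fixed points without the SMEP.

**Corollary 3.2.** *Let $M\ge1$ and $E_1\subseteq(0,1)^M$. The following are equivalent.*

(a) *There are nonexpansive mappings $S_1,\dots,S_M$ on $\ell^2$ with a common fixed point such that the iterates of*
$$\big((1-\varpi^M)I+\varpi^MS_M\big)\cdots\big((1-\varpi^1)I+\varpi^1S_1\big)$$
*converge strongly from every point exactly when $(\varpi^1,\dots,\varpi^M)\in E_1$.*

(b) *$E_1$ is a $G_\delta$ set and is the intersection of $(0,1)^M$ with a union of rays from the origin.*

*Proof.* Take $T_1=T_2=I$, $\alpha_m=\beta_m=0$ and $\mathcal N=\{3,\dots,M+2\}$. □

Finally, dependence on the parameters needs two non-potential factors.

**Corollary 3.3.** *If at most one of $T_1,\dots,T_{M+2}$ is not potential, then $E=P$ or $E=\emptyset$.*

*Proof.* Apply Theorem 3.1(ii) with $|\mathcal N|\le1$. □

## 4. A Numerical Example

We make the construction explicit for a problem whose only bad step size is $\gamma=0.2$. Let $M=0$ and $\mathcal N=\{1,2\}$, so that $w=(1,\gamma)/(1+\gamma)$. The polynomials $p_k(w)=k(1-6w_2)$ satisfy (3.4) with $Z=\{(\frac56,\frac16)\}$.

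In Lemma 2.3, only the monomials $1$ and $w_2$ are needed, and
$$\Lambda_1^0=\begin{pmatrix}k^2&-6k^2&0\\-6k^2&36k^2&1\\0&-1&0\end{pmatrix},\qquad\Lambda_2^0=\begin{pmatrix}k^2&-6k^2&-1\\-6k^2&36k^2&1\\1&-1&0\end{pmatrix}.$$
Indeed, $w_1\Lambda_1^0+w_2\Lambda_2^0$ sends $(1,w_2,6kp_k(w))$ to $(p_k(w)^2,0,0)$.

The friction at stage $k$ is $d_k=k^2(1-5\gamma)^2/(1+\gamma)^2$. Solving the planar system gives $h_k=\exp(-d_k\tau_k/2)$. For $d_k<2$,
$$\tau_k=\frac{\arccos(d_k/2)}{\sqrt{1-d_k^2/4}},$$
and the hyperbolic analogue holds for $d_k>2$. Table 1 is computed from these formulas.

**Table 1.** The factor $h_k$ in (3.7).

| Stage | $\gamma=1/5$ | $\gamma=1/3$ | $\gamma=1/2$ |
|---|---|---|---|
| $k=1$ | 1 | 0.8335 | 0.5463 |
| $k=2$ | 1 | 0.5463 | 0.2186 |
| $k=4$ | 1 | 0.2186 | 0.0614 |

For the resulting problem, algorithm (1.2) converges strongly to $0$ from every start when $\gamma\ne0.2$. For $\gamma=0.2$ and any $r$, it fails to converge strongly from some start.

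## 5. Conclusion

For consistent problems in separable Hilbert spaces, we characterized the sets of constant parameters for which algorithm (1.2) with summable $\alpha_m$ converges strongly from every start. The order of the factors, the common scale of the weights and the weights of potential factors have no influence. The remaining ratios can influence strong convergence in any way compatible with the $G_\delta$ property. The results do not cover one prescribed starting point, variable $r_m$ and $\varpi_m^j$, or the case $\Sigma=\emptyset$.
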